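\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\one{\mathbf 1}
\def\ee{\mathbf e}
\def\eps{\varepsilon}
\def\sign{\operatorname{sign}}
\def\tO{\widetilde O}

\title{Length generalization of globally optimal Elman-type RNNs in the mean-field regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what wide Elman-type Recurrent Neural Networks (RNNs) compute beyond the training length when they minimize the cross-entropy or the square loss with weight decay, in the regime of large outputs. The data come from a finite automaton, and the input letters are delimited by a separator token. If the labels are the states, then one example of each transition suffices: every global minimizer simulates the automaton on inputs of every length, at every large width. If a label and a letter do not determine the next label, then every global minimizer erases its memory at the end of the training sequences, and loses its margin one letter later. For products in a finite group and the square loss, we also prove generalization to all lengths without separators.
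\end{abstract}

\maketitle

\section{Introduction}

Recurrent networks are trained on sequences of bounded length and then applied to sequences of any length. Sometimes this works perfectly. A network fitted to the parity of short bit strings can go on computing parity on strings a thousand times longer \cite{vRS}, and it has long been observed that trained hidden states form clusters which behave like the states of an automaton \cite{CSM}. A small training loss does not explain this, since a wide network can also store the training set in a lookup table.

Agazzi, Lu and Mukherjee \cite{ALM} developed the mean-field theory of Elman-type RNNs \cite{Elman}, in order to understand how such networks learn dynamical systems when their features are free to move. They showed that, from a sufficiently diverse initialization, the limit of training is globally optimal whenever it exists. Their target has a fixed memory $L$, and their network is run for $L$ steps. This leaves open whether a globally optimal network has learned the dynamical system or only its first $L$ steps.

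We answer this question for finite-state systems and the usual objectives with weight decay. The answer comes from the combination of mean-field scaling and weight sharing. In this scaling all neurons can be moved at a cost independent of the width, so an optimal network uses nearly all of them to support the current prediction. But the layer that feeds the prediction is also the only memory of the network. Optimality therefore erases whatever the label does not record. If the label is the state of the system, what remains is the system itself. If it is not, the missing information is kept only as long as the training set demands it.

\subsection{Previous results}

Mean-field optimality results for feedforward networks \cite{CB,MMN,NP}, like those of \cite{ALM} and the kernel theory of RNNs \cite{RNTK}, do not provide guarantees on sequences longer than those seen in training.

Length generalization has been analyzed for linear RNNs \cite{CK,KP}, and for idealized learners that minimize a complexity measure designed for the purpose \cite{CML,Huang}. For nonlinear RNNs, Ahuja and Mansouri \cite{AM} derive it from identifiability. They work with the population risk of realizable models, of limited capacity or with chain-of-thought supervision. Van Rossem and Saxe \cite{vRS} explain the emergence of automata by the merging of hidden states, within an approximate model of training. On the negative side, the experiments of \cite{Lan} show that standard regularizers need not favor the correct network.

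It is classical that suitably chosen saturating weights simulate an automaton stably \cite{OG}, and that robust or saturated RNNs are finite-state \cite{Casey,Merrill}. We assume neither robustness nor saturation. Both are derived from optimality.

The concentration of last-layer features at one point per class is called neural collapse \cite{PHD}. It is usually studied in models where the features are free variables \cite{MPP,Fang}; see \cite{WM} for a mean-field treatment. S\'uken\'ik, Lampert and Mondelli \cite{SLM} prove it for deep residual networks by showing that the hidden weights have negligible cost, and our first step follows the same idea. Approximate collapse on the training set does not by itself control long sequences, because the recurrence may amplify the remaining error at each step.

\subsection{Contributions}

For $\tanh$ networks with ordinary weight decay on all weights, and with no truncation of the weights, we prove the following. All constants are independent of the width, which may be infinite.
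\begin{enumerate}
\item If the labels are the states of an automaton with $Q$ states and alphabet $\Sigma$, then every global minimizer on a sample of $Q|\Sigma|+1$ words covering the transitions is correct on all words (Theorem~\ref{t:pos}).
\item For arbitrary labels, every global minimizer forgets everything but the label at the end of each training sequence (Theorem~\ref{t:neg}). For primitive automata this gives a necessary and sufficient condition for length generalization with a margin (Corollary~\ref{c:dich}).
\item The first two results use a separator token. For products in any finite group, including parity and $S_5$, global minimizers of the square loss generalize to all lengths without it (Theorem~\ref{t:group}).
\end{enumerate}
We know of no earlier guarantee of this kind for the minimizers of a standard objective over arbitrarily wide nonlinear RNNs. Our results describe these minimizers. We do not prove that gradient descent finds them; see Remark~\ref{r:alg}.

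Section~\ref{s:not} introduces the model, Section~\ref{s:res} states the results, and Section~\ref{s:con} concludes. The proofs are in the appendices.

\section{Notation}\label{s:not}

\subsection{Predictors}

Let $\Sigma$ be a finite alphabet, let $\Sigma^*$ be the set of words, including the empty word $\varnothing$, and let $Q\ge2$. A \emph{sample} is a finite set $S\subset\Sigma^*$ with labels $y(w)\in\{1,\dots,Q\}$ and weights $\nu_w>0$.

\begin{assumption}\label{a:1}
The set $S$ contains every prefix of each of its words, and $\sum_{w\in S:\,y(w)=q}\nu_w=1/Q$ for every $q$.
\end{assumption}

Thus every position of a training sequence is labeled, and the loss is balanced across classes. A \emph{leaf} is a word of $S$ with no extension in $S$. The \emph{transition} of a word $ux\in S$, with $x\in\Sigma$, is the pair $(y(u),x)$. We write $E$ for the set of transitions that occur in $S$.

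\begin{assumption}\label{a:2}
There is a map $\delta:E\to\{1,\dots,Q\}$ such that $y(ux)=\delta(y(u),x)$ for all $ux\in S$.
\end{assumption}

Under Assumption~\ref{a:2}, the same recursion extends $y$ to the set $\bar S$ of all words that can be read using only transitions in $E$.

\begin{example}
Let $y(w)$ be the state of an automaton after reading $w$, as in the state-tracking tasks of \cite{Liu,MPS}, and suppose that all $Q$ states are reachable. A spanning tree gives one word leading to each state. These words and their one-letter extensions form a sample of $Q|\Sigma|+1$ words of length at most $Q$, with $\bar S=\Sigma^*$. One may also take for $S$ the prefixes of a single trajectory that uses every transition.
\end{example}

\subsection{Loss function}

Let $\ee_q$ be the standard basis of $\mathbb R^Q$ and let $\Pi$ be the orthogonal projection onto $\one^\perp$. The \emph{margin} of an output $z\in\mathbb R^Q$ with label $q$ is $z_q-\max_{p\ne q}z_p$. We denote the weight decay by $\lambda>0$ and consider two settings:
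\begin{align*}
\text{cross-entropy:}\quad&\mathcal C_q(z)=\log\textstyle\sum_pe^{z_p}-z_q,&&\lambda\text{ small};\\
\text{square loss:}\quad&\mathcal C_q(z)=\tfrac12|z-s\,\Pi\ee_q|^2,&&\lambda\text{ fixed and }s\text{ large}.
\end{align*}
To treat them together, set
\[
\kappa=\max_{v\in\{\pm1\}^Q}|\Pi v|,\qquad f_q=\frac{\kappa}{Q-1}\Pi\ee_q,\qquad r=\operatorname*{argmin}_{t\in\mathbb R}\Big(\mathcal C_q(tf_q)+\frac\lambda2t^2\Big).
\]
The number $r$ does not depend on $q$, and gives the scale of the optimal outputs. For the cross-entropy, $r\sim\frac{Q-1}\kappa\log\frac1\lambda$ as $\lambda\to0$. For the square loss, $r$ is a positive multiple of $s$. In both settings we take $r$ large.

\subsection{RNN structure}

As in \cite{ALM,NP}, neurons are indexed by a probability space $(\Omega,\mu)$. This is $\{1,\dots,n\}$ with the uniform measure for width $n$, and $[0,1]$ with Lebesgue measure for $n=\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $\|\cdot\|_1$ for the $L^1$ norm.

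The tokens are the letters of $\Sigma$, a start token $\$$ and a separator $\#$. The parameters $\theta=(W,U,a)$ consist of hidden weights $W\in L^2(\mu\otimes\mu)$, input weights $U_x\in L^2(\mu)$ for each token $x$, and output weights $a\in L^2(\mu;\mathbb R^Q)$. With $\sigma=\tanh$, a token acts on the hidden state by
\[
\Phi_x(h)=\sigma(Wh+U_x),\qquad (Wh)(i)=\int W(i,i')h(i')\,\mu(di').
\]
For finite $n$ the integral is $\frac1n\sum_{i'}$, which is the mean-field scaling. The word $x_1\cdots x_k$ is presented as $\$\,x_1\,\#\cdots x_k\,\#$, starting from the zero state:
\begin{equation}\label{e:rnn}
h(\varnothing)=\sigma(U_\$),\qquad g(ux)=\Phi_x(h(u)),\qquad h(ux)=\Phi_\#(g(ux)),\qquad F(w)=\int a\,h(w)\,d\mu .
\end{equation}
The separator gives the network two steps per letter. In one step, a network of this type cannot in general implement an automaton with a single hidden vector per state \cite{Goud}.

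\subsection{Training objective}

We consider
\begin{equation}\label{e:obj}
\mathcal L(\theta)=\sum_{w\in S}\nu_w\,\mathcal C_{y(w)}(F(w))+\frac\lambda2\big(\|a\|^2+N\big),\qquad N=\|W\|^2+\sum_{\text{tokens }x}\|U_x\|^2 .
\end{equation}
Replacing $a$ by $\Pi a$ changes no state or margin and does not increase $\mathcal L$, so we let $a$ take values in $\one^\perp$. We call $\theta$ a \emph{near-minimizer} if $\mathcal L(\theta)\le\inf\mathcal L+\lambda r^{-2}$, where the infimum is over networks of the same width. This includes all global minimizers.

\section{Generalization results}\label{s:res}

The constants below depend on the sample and, for the square loss, on $\lambda$. They never depend on the width.

\subsection{Exact generalization}

\begin{theorem}\label{t:pos}
Let Assumptions~\ref{a:1} and~\ref{a:2} hold. There exist $r_0,C>0$ such that, for every $r\ge r_0$, every width $n\in[r^2,\infty]$ and every near-minimizer, there are $H_1,\dots,H_Q:\Omega\to\{\pm1\}$ with
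\[
\|h(w)-H_{y(w)}\|\le C\,\frac{\log r}r,\qquad |F(w)-rf_{y(w)}|\le C\log r\qquad\text{for all }w\in\bar S .
\]
In particular, every word of $\bar S$, whatever its length, is classified correctly with margin $\frac\kappa{Q-1}r+O(\log r)$.
\end{theorem}

The proof has three steps. First, saturating every neuron according to the label costs $N=O(\log^2r)$, while $\|a\|^2$ is of order $r^2$. This forces collapse on the training set. The resulting bound on the Lipschitz constant of $\Phi_\#\Phi_x$ is only $O(\log^2r)$, so a small group of neurons with large weights could still amplify the error and eventually corrupt the state. The second and main step rules out such a group: we delete its weights and restore its effect on the training set at a lower cost. Finally, we show that $\Phi_\#\Phi_x$ maps a small ball around $H_q$ into the ball of the same radius around $H_{\delta(q,x)}$.

\begin{remark}
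Feature learning is essential here. Let $|\Sigma|=m$. For nonempty $\Sigma'\subset\Sigma$, label a word by the parity of its number of letters in $\Sigma'$. By Theorem~\ref{t:pos}, each of these targets is learned from the $O(m^2)$ words of length at most two. On the $2^m$ words that list a subset of $\Sigma$ in a fixed order, the targets are orthonormal Walsh functions. By Bessel's inequality, a space of dimension $k$ makes an angle of at most $\pi/3$ with at most $4k$ of them; this is the standard dimension argument \cite{Hsu}. A method with a fixed kernel, trained on the same words, therefore approximates only $O(m^2)$ of the $2^m-1$ targets in mean square.
\end{remark}

\subsection{Forgetting}

We now drop Assumption~\ref{a:2}.

\begin{theorem}\label{t:neg}
Let Assumption~\ref{a:1} hold. There exists $r_0>0$ such that, for every $r\ge r_0$, every $n\in[r^2,\infty]$ and every near-minimizer, we have $|F(w)-rf_{y(w)}|\le r^{1/2}$ for all $w\in S$, and
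\[
|F(wx)-F(w'x)|\le r^{24/25}
\]
for all $x\in\Sigma$ and all leaves $w,w'$ with $y(w)=y(w')$.
\end{theorem}

Inside the sample, words with equal labels may have different continuations, and the network then produces outputs that differ by order $r$. At the leaves it no longer does so. The reason is that neurons which carry memory are not supporting the current prediction. It is cheaper to add a small subnetwork that detects the end of a training sequence and releases them.

The two theorems combine into a criterion. Consider a finite automaton in which each state has an output in $\{1,\dots,Q\}$ and all outputs occur, and let $y(w)$ be the output after reading $w$. Call the automaton \emph{primitive} if there is $L_0$ such that, for all $L\ge L_0$, every state is reached by a word of length $L$. This holds if its graph is strongly connected and aperiodic.

\begin{corollary}\label{c:dich}
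For a primitive automaton and $L>L_0$, let $S$ consist of all words of length at most $L$, weighted as in Assumption~\ref{a:1}. Let $r$ be large enough and $n\in[r^2,\infty]$.
\begin{enumerate}
\item[a)] If $y(u)=y(u')$ implies $y(ux)=y(u'x)$ for all $u,u'\in\Sigma^*$ and $x\in\Sigma$, then every near-minimizer has margin $(\frac\kappa{Q-1}+o(1))r$ uniformly on $\Sigma^*$.
\item[b)] Otherwise, every near-minimizer has this margin on $S$, but margin at most $r^{24/25}$ on some word of length $L+1$. For the square loss, its output on some word of length $L+1$ is at distance at least $s/2$ from the target.
\end{enumerate}
\end{corollary}

\begin{proof}
In case a), Theorem~\ref{t:pos} applies with $\bar S=\Sigma^*$. In case b), primitivity gives words $w,w'$ of length $L$ and a letter $x$ with $y(w)=y(w')$ and $y(wx)\neq y(w'x)$. The margins at $wx$ and $w'x$ sum to at most $\sqrt2\,|F(wx)-F(w'x)|$, and the two square-loss targets are $\sqrt2\,s$ apart. Now apply Theorem~\ref{t:neg}.
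\end{proof}

For example, the number of ones modulo $3$ is learned for all lengths, whereas divisibility of that number by $3$ falls under b). This failure is not a lack of capacity, since a network for the first task solves the second after a change of output weights. Note that $r_0$ depends on $L$. Note also that, for the cross-entropy, b) asserts a vanishing normalized margin, which need not be negative.

\subsection{Networks without separators}

Let $G$ be a group of order $Q\ge2$, let $\Sigma=G$, and let $y(w)\in G$ be the product of the letters of $w$. We remove the separator, so that $h(ux)=\Phi_x(h(u))$. In \eqref{e:obj} we take the square loss, and we let $\nu$ be the law of a word whose length is uniform in $\{2,\dots,L\}$ and whose letters are independent and uniform.

\begin{theorem}\label{t:group}
For every sufficiently small $\lambda>0$ there exists $L_0$, and for every $L\ge L_0$ there exists $s_0$, such that the following holds. For all $s\ge s_0$ and $n\in[r^2,\infty]$, every near-minimizer satisfies
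\[
|F(w)-s\,\Pi\ee_{y(w)}|\le s/3\qquad\text{for all words $w$ of length at least }2.
\]
In particular, it computes all these products correctly, with margin at least $s/2$.
\end{theorem}

Here we cannot rely on collapse to one point per label. A duality argument shows that optimality still forces saturation. Since $W/\log s$ has bounded Hilbert--Schmidt norm, the saturated states form a number of clusters that is bounded independently of $n$ and $L$. A pigeonhole argument then finds a closed set of clusters within the training set.

\begin{remark}\label{r:alg}
The theorems apply to any algorithm that returns a near-minimizer. At finite width, the Gibbs measure of $\mathcal L$ concentrates on near-minimizers as the temperature tends to zero, and the Metropolis-adjusted Langevin algorithm converges to this measure \cite{RT}. Run for long enough at low temperature, it therefore returns such a network with high probability. We claim no useful bound on its running time. The optimality theorem of \cite{ALM} concerns the unregularized loss and does not apply to \eqref{e:obj}.
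\end{remark}

\section{Conclusions}\label{s:con}

For wide Elman-type RNNs with weight decay, global optimality determines what happens beyond the training length. With separators, the optimal network is the automaton when the labels are its states, and it discards its memory at the training horizon when they are not. In this precise sense, supervision of the state is necessary and sufficient for length generalization.

The main open question is whether gradient descent reaches these optima in a time independent of the width. We have also not tried to make the thresholds practical: for the cross-entropy $\lambda$ is exponentially small in $r$, and the length $L_0$ in Theorem~\ref{t:group} comes from a covering argument. Unbalanced classes, general automata without separators, and continuous state spaces remain to be treated.

\begin{thebibliography}{99}
\bibitem{ALM} A. Agazzi, J. Lu and S. Mukherjee. Global optimality of Elman-type RNNs in the mean-field regime. arXiv:2303.06726, 2023.
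\bibitem{AM} K. Ahuja and A. Mansouri. On provable length and compositional generalization. arXiv:2402.04875, 2024.
\bibitem{RNTK} S. Alemohammad, Z. Wang, R. Balestriero and R. Baraniuk. The recurrent neural tangent kernel. \emph{ICLR}, 2021.
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem{Casey} M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. \emph{Neural Computation}, 8, 1996.
\bibitem{CML} T. Chen, T. Ma and Z. Li. Non-asymptotic length generalization. arXiv:2506.03085, 2025.
\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{CSM} A. Cleeremans, D. Servan-Schreiber and J. McClelland. Finite state automata and simple recurrent networks. \emph{Neural Computation}, 1, 1989.
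\bibitem{CK} E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen and A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. \emph{ICLR}, 2023.
\bibitem{Elman} J. Elman. Finding structure in time. \emph{Cognitive Science}, 14, 1990.
\bibitem{Fang} C. Fang, H. He, Q. Long and W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118, 2021.
\bibitem{Goud} M. Goudreau, C. L. Giles, S. Chakradhar and D. Chen. First-order versus second-order single-layer recurrent neural networks. \emph{IEEE Trans. Neural Networks}, 5, 1994.
\bibitem{Hsu} D. Hsu. Dimension lower bounds for linear approaches to function approximation. Note, 2021.
\bibitem{Huang} X. Huang et al. A formal framework for understanding length generalization in transformers. arXiv:2410.02140, 2024.
\bibitem{KP} A. Kamber and R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584, 2026.
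\bibitem{Lan} N. Lan, E. Chemla and R. Katzir. Bridging the empirical-theoretical gap in neural network formal language learning using minimum description length. \emph{ACL}, 2024.
\bibitem{Liu} B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. \emph{ICLR}, 2023.
\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018.
\bibitem{Merrill} W. Merrill. Sequential neural networks as automata. \emph{Workshop on Deep Learning and Formal Languages}, 2019.
\bibitem{MPS} W. Merrill, J. Petty and A. Sabharwal. The illusion of state in state-space models. \emph{ICML}, 2024.
\bibitem{MPP} D. Mixon, H. Parshall and J. Pi. Neural collapse with unconstrained features. \emph{Sampling Theory, Signal Processing, and Data Analysis}, 20, 2022.
\bibitem{Mor} D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. \emph{ICLR}, 2024.
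\bibitem{NP} P.-M. Nguyen and H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443, 2020.
\bibitem{OG} C. Omlin and C. L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. \emph{J. ACM}, 43, 1996.
\bibitem{PHD} V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117, 2020.
\bibitem{RT} G. Roberts and R. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli}, 2, 1996.
\bibitem{SLM} P. S\'uken\'ik, C. Lampert and M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239, 2025.
\bibitem{vRS} L. van Rossem and A. Saxe. Algorithm development in neural networks: Insights from the streaming parity task. \emph{ICML}, 2025.
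\bibitem{WM} D. Wu and M. Mondelli. Neural collapse beyond the unconstrained features model: Landscape, dynamics, and generalization in the mean-field regime. \emph{ICML}, 2025.
\end{thebibliography}

\appendix

\section{The excess objective}\label{s:A}

\subsection{Conventions}

Throughout, $r$ is large, and $C,c>0$ denote constants independent of $r$, $n$ and $\theta$. Put
\[
\zeta=r^{-2},\qquad\ell=\log(1/\zeta).
\]
We write $X\lesssim Y$ or $X=\tO(Y)$ if $|X|\le C\ell^CY$, and $X\asymp Y$ if $cY\le X\le CY$. Since $1/n\le\zeta$, we can choose sets of neurons with any prescribed mass, up to an error $\zeta$. The row $W(i,\cdot)$ is denoted by $W_i$, and $\omega(i)=\|W_i\|$, $\omega^*(i)=\|W(\cdot,i)\|$. Thus $\|\omega\|=\|\omega^*\|=\|W\|$, and $\|Wh\|\le\int\omega^*|h|\,d\mu$. The kernel $(i,i')\mapsto d(i)\psi(i')$ is written $d\otimes\psi$.

We have $1-\sigma(\ell)\le2\zeta^2$. From $\sigma'=1-\sigma^2$ and $|(\log\sigma')'|\le2$ we also get
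\begin{equation}\label{e:tanh}
|\sigma(z+t)-\sigma(z)|\le C|t|\,(1-|\sigma(z)|)\qquad\text{for }|t|\le1.
\end{equation}

In Appendices \ref{s:A}--\ref{s:C} we divide $a$ and $F$ by $r$, keeping the same names, and we divide $\mathcal L$ by $\lambda r^2$. The objective becomes
\[
J=\sum_w\nu_w\Lambda_{y(w)}(F(w))+\frac12\|a\|^2+\frac\zeta2N,\qquad\Lambda_q(z)=\frac{\mathcal C_q(rz)}{\lambda r^2},
\]
and near-minimizers satisfy $J\le\inf J+\zeta^2$. Let $\gamma=r$ for the cross-entropy and $\gamma=1$ for the square loss, so that $\gamma\le\zeta^{-1/2}$. On $\one^\perp$ the function $\Lambda_q$ is convex, and
\begin{equation}\label{e:loss}
\nabla\Lambda_q(f_q)=-\frac Q\kappa\Pi\ee_q,\qquad c\gamma\le\nabla^2\Lambda_q(z)\le C\gamma\quad\text{if }|z-f_q|\le1/\gamma .
\end{equation}
Indeed, the gradient is a multiple of $\Pi\ee_q$ by symmetry, and $\nabla\Lambda_q(f_q)\cdot f_q=-1$ by the definition of $r$. For the square loss the Hessian is $1/\lambda$. For the cross-entropy, the definition of $r$ says that each wrong label has softmax probability $\lambda r/\kappa$ at $rf_q$. Within distance $1$ of $rf_q$, the softmax probabilities therefore satisfy $\pi_q\asymp1$ and $\pi_p\asymp\lambda r$ for $p\ne q$. The Hessian form of $\mathcal C_q$ is $\sum_{p<p'}\pi_p\pi_{p'}(\xi_p-\xi_{p'})^2\asymp\lambda r|\xi|^2$ for $\xi\in\one^\perp$, which gives \eqref{e:loss}.

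\subsection{Collapse on the training set}

Define $J_*=\Lambda_q(f_q)+\frac12$, which does not depend on $q$, and
\[
D_q(z)=\Lambda_q(z)-\Lambda_q(f_q)-\nabla\Lambda_q(f_q)\cdot(z-f_q)\ge0.
\]
For a given network, define the functions on $\Omega$
\[
\bar h_q=Q\sum_{w\in S:\,y(w)=q}\nu_wh(w),\qquad H_q=\sign\bar h_q,\qquad\bar a=\Pi\bar h/\kappa,
\]
with $\sign0=1$. By convexity, $|\bar a|\le1$.

\begin{lemma}\label{l:excess}
Every network satisfies
\begin{equation}\label{e:excess}
J-J_*=\sum_w\nu_wD_{y(w)}(F(w))+\frac12\int\big(|a-\bar a|^2+1-|\bar a|^2\big)\,d\mu+\frac\zeta2N .
\end{equation}
If $J-J_*\le\Delta\le\zeta^{3/5}$, then for all $w\in S$:
\begin{enumerate}
\item[a)] $N\le2\Delta/\zeta$, $\|a-\bar a\|^2\le2\Delta$ and $\|a\|\le2$;
\item[b)] $\|h(w)-H_{y(w)}\|_1\le C\Delta$ and $\|h(w)-H_{y(w)}\|\le C\sqrt\Delta$;
\item[c)] $|F(w)-f_{y(w)}|\le C\sqrt{\Delta/\gamma}=o(1/\gamma)$ and $|\nabla D_{y(w)}(F(w))|\le C\sqrt{\gamma\Delta}$.
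\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:loss}, $\sum_w\nu_w\nabla\Lambda_{y(w)}(f_{y(w)})\cdot(F(w)-f_{y(w)})=1-\int a\cdot\bar a\,d\mu$. Completing the square gives \eqref{e:excess}. All its terms are nonnegative, so a) follows.

For $z\in[-1,1]^Q$, let $v$ have independent $\pm1$ entries with mean $z$. Then
\[
\kappa^2\ge\mathbb E|\Pi v|^2=|\Pi z|^2+\Big(1-\frac1Q\Big)\sum_q(1-z_q^2).
\]
Hence $1-|\bar a|^2\ge c\sum_q(1-|\bar h_q|)=cQ\sum_w\nu_w|h(w)-H_{y(w)}|$, which gives b).

By \eqref{e:loss} and convexity, $D_q(z)\ge c\gamma\min(|z-f_q|,1/\gamma)^2$. Since $\gamma\Delta\to0$, this gives c).
\end{proof}

\subsection{Gates}

Our constructions compute conjunctions as follows. For $t\in(0,1]$ let $c_t=\sigma(t)+\sigma(1)-\sigma(1+t)$. By strict concavity and $\sigma'(1)<1$, we have $c_t\asymp t$. A \emph{gate} of amplitude $t$ consists of four disjoint sets $\Gamma_{jk}\subset\Omega$, $j,k\in\{0,1\}$, of equal mass $m$. We associate with it the function
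\[
\psi=-\frac1{mc_t}\sum_{j,k}(-1)^{j+k}1_{\Gamma_{jk}},\qquad\|\psi\|\le\frac C{t\sqrt m}.
\]
Then $\langle\psi,h\rangle=0$ if $h$ is constant on the gate. Moreover, for $I,I'\in\{0,1\}$,
\begin{equation}\label{e:gate}
g=\sigma(jtI+kI')\text{ on each }\Gamma_{jk}\quad\Longrightarrow\quad\langle\psi,g\rangle=II'.
\end{equation}

Finally, let $\mathcal V=\{v\in\{\pm1\}^Q:|\Pi v|=\kappa\}$. The average of $vv^\top$ over $\mathcal V$ commutes with all permutation matrices, so it is a multiple of the identity on $\one^\perp$. Taking the trace on $\one^\perp$ gives
\begin{equation}\label{e:design}
\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\frac{\Pi v}\kappa\,v_q=f_q .
\end{equation}
In particular, $\mathcal V$ and $\one$ together span $\mathbb R^Q$.

\section{Proof of exact generalization}\label{s:B}

Let Assumptions~\ref{a:1} and~\ref{a:2} hold, and put $\eps=\zeta^{1/16}$. We use two lemmas, which are proved below.

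\begin{lemma}\label{l:upper}
We have $\inf J\le J_*+C\zeta\ell^2$.
\end{lemma}

Lemma~\ref{l:excess} thus applies to every near-minimizer with $\Delta=C\zeta\ell^2$. In particular,
\begin{equation}\label{e:eta}
N\le C\ell^2,\qquad\|h(w)-H_{y(w)}\|_1\lesssim\zeta,\qquad\|h(w)-H_{y(w)}\|\le\eta:=C\ell\eps^8\qquad(w\in S).
\end{equation}

\begin{lemma}\label{l:tail}
For a near-minimizer, let $B=\{\omega>\eps^{-4}\}$. Then $\int_B\omega^2\,d\mu\lesssim\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:pos}]
Let $(q,x)\in E$ and $\|h-H_q\|\le2\eta$. Choose $w=ux\in S$ with $y(u)=q$. Then $\|\Phi_x(h)-g(w)\|\le3\eta\|W\|$. Hence the preactivations of $\Phi_\#\Phi_x(h)$ and of $h(w)$ differ pointwise by at most $3\eta\|W\|\omega$.

Outside $B$ this quantity is $\tO(\eps^4)$, so by \eqref{e:tanh} the two states differ by at most $\tO(\eps^4)|h(w)-H_{y(w)}|$. On $B$, their difference has norm $\tO(\eps^{1/2})\eta$ by Lemma~\ref{l:tail}. Therefore
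\[
\|\Phi_\#\Phi_x(h)-H_{\delta(q,x)}\|\le\eta+\tO(\eps^{1/2})\eta\le2\eta .
\]
By induction on the length, $\|h(w)-H_{y(w)}\|\le2\eta$ for all $w\in\bar S$. Comparing $w$ with a word of $S$ that has the same label, and using Lemma~\ref{l:excess}, we get $|F(w)-f_{y(w)}|\le C\eta$. Since $\eta\asymp r^{-1}\log r$, undoing the rescaling proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:upper}]
Partition $\Omega$ into cells $\Omega_v$, $v\in\mathcal V$, of equal mass, and a remainder of mass $O(\zeta)$. On $\Omega_v$ set $a=\Pi v/\kappa$ and $V_q=v_q$. On the remainder set $a=0$ and $V_q=0$. Let $\tau=\sigma(\ell)$.

Inside one cell, place disjoint gates $\Gamma^e$, $e\in E$, of amplitude $1$ and mass $\asymp1$, filling at most half of that cell. Let $\psi_e$ be the associated functions. Since $\mathcal V$ and $\one$ span $\mathbb R^Q$, there are bounded functions $\phi_q$ that vanish on the gates, and bounded numbers $b_q$, such that $\langle\phi_q,\tau V_{q'}\rangle+b_q=1_{q'=q}$ for all $q'$. Define
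\[
W=\sum_{e=(q,x)\in E}\Big(1_{\Gamma^e_{10}\cup\Gamma^e_{11}}\otimes\phi_q+\ell\,V_{\delta(e)}\otimes\psi_e\Big),\qquad U_\$=\ell\,V_{y(\varnothing)},\qquad U_\#=0 .
\]
For $x'\in\Sigma$, let $U_{x'}=jb_q+k1_{x'=x}$ on $\Gamma^{(q,x)}_{jk}$, and $U_{x'}=0$ outside the gates.

Let $e'=(q',x')\in E$ and $g=\Phi_{x'}(\tau V_{q'})$. Since $\langle\psi_e,V_{q'}\rangle=0$, the state $g$ vanishes outside the gates and equals $\sigma(j1_{q'=q}+k1_{x'=x})$ on $\Gamma_{jk}^{(q,x)}$. By \eqref{e:gate}, $Wg=\ell V_{\delta(e')}$. Hence $h(w)=\tau V_{y(w)}$ for all $w\in S$, and $F(w)=f_{y(w)}+O(\zeta)$ by \eqref{e:design}. As $N\le C\ell^2$, the claim follows from \eqref{e:excess}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tail}]
We construct a competitor in which the rows in $B$ are deleted. Note that $\mu(B)\lesssim\eps^8$.

\smallskip\noindent\textbf{Step 1: choice of auxiliary neurons.}
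Call $(H_q(i))_q$ the \emph{code} of neuron $i$. For every unit vector $\xi\in\one^\perp$, Lemma~\ref{l:excess} gives $\int a\sum_q\xi_qH_q\,d\mu=\frac\kappa{Q-1}\xi+o(1)$. Thus $\|\sum_q\xi_qH_q\|\ge c$. If $c_0>0$ is a small enough constant, no such $\xi$ can be orthogonal to all the codes carried by a mass of at least $c_0$. Among these codes we can therefore choose $v^1,\dots,v^{Q-1}$ that form a basis of $\mathbb R^Q$ together with $\one$.

Call $i$ \emph{tame} if $\omega(i)$, $\omega^*(i)$ and all $|U_x(i)|$ are at most $\ell^2$. Tame neurons lie outside $B$. By \eqref{e:eta}, the other neurons have mass $O(\ell^{-2})$. We can thus choose the following disjoint sets of tame neurons:
\begin{itemize}
\item for each $l<Q$, a set $R_l$ with code $v^l$ and mass $\asymp\eps^4$;
\item for each $e\in E$, a gate $\Gamma^e$ of amplitude $1$, with code $v^1$ and mass $\asymp\eps^6$.
\end{itemize}
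Let $R$ and $\Gamma$ be the respective unions. The gate functions satisfy $\|\psi_e\|\le C\eps^{-3}$ and $\langle\psi_e,H_q\rangle=0$.

\smallskip\noindent\textbf{Step 2: deleting $B$ and wiring the gates.}
Let $i\in\Gamma^{(q,x)}_{jk}$. By Step 1, there are a number $b_i$ and a linear combination $\phi_i$ of the functions $1_{R_l}/\mu(R_l)$ such that
\[
\langle W_i+\phi_i,H_{q'}\rangle+b_i=j1_{q'=q}\qquad\text{for all }q'.
\]
Both $b_i$ and the coefficients of $\phi_i$ are $\tO(1)$. Define $(W^1,U')$ from $(W,U)$ by the following changes:
\begin{itemize}
\item for $i\in B$, set $W^1_i=0$ and $U'_\#(i)=0$;
\item for $i\in R$, set $U'_x(i)=2\ell^2$ for all $x\in\Sigma$;
\item for $i\in\Gamma^{(q,x)}_{jk}$, set $W_i^1=W_i+\phi_i$, $U'_\#(i)=U_\#(i)-\langle\phi_i,1\rangle$, and $U'_{x'}(i)=b_i+k1_{x'=x}$ for all $x'\in\Sigma$.
\end{itemize}
The added rows satisfy $\|\phi_i\|\lesssim\eps^{-2}$, so they form a kernel of norm $\tO(\eps)$.

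For $e=(q,x)\in E$ put $\hat g_e=\sigma(W^1H_q+U'_x)$. By \eqref{e:gate}, $\langle\psi_{e'},\hat g_e\rangle=1_{e'=e}$. On $R$ the preactivation of $\hat g_e$ is at least $\ell^2$, so $|\hat g_e-1|\le\zeta$ there.

\smallskip\noindent\textbf{Step 3: restoring the preactivations.}
Among the words $w\in S$ with transition $e=(q,x)$, let $w_e=u_ex$ minimize $\Lambda_{\delta(e)}(F(w))$. Let $Z_e$ equal $Wg(w_e)+U_\#$ outside $B$, and the same function clipped to $[-\ell,\ell]$ on $B$. Then $|\sigma(Z_e)-h(w_e)|\le2\zeta^2$. Define
\[
d_e=Z_e-W^1\hat g_e-U'_\#,\qquad W'=W^1+\sum_{e\in E}d_e\otimes\psi_e .
\]
By construction, for all $e=(q,x)\in E$,
\begin{equation}\label{e:exact}
\sigma(W'H_q+U'_x)=\hat g_e,\qquad W'\hat g_e+U_\#'=Z_e .
\end{equation}

We estimate $d_e$. On $B$ we have $|d_e|\le\ell$. Outside $B$ we have $d_e=W(g(w_e)-\hat g_e)+\tO(\zeta)$, where the error is the term $\langle\phi_i,1-\hat g_e\rangle$ on $\Gamma$. Hence $\sup|d_e|\lesssim\eps^{-4}$. To bound $\|d_e\|$, split $g(w_e)-\hat g_e$ into three parts.
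\begin{itemize}
\item The part on $B$ has norm at most $2\mu(B)^{1/2}\lesssim\eps^4$.
\item The part on $R\cup\Gamma$ has an image under $W$ of norm at most $2\int_{R\cup\Gamma}\omega^*d\mu\lesssim\eps^4$.
\item The rest is bounded pointwise by $|W(h(u_e)-H_q)|$, so it has norm $\tO(\eps^8)$.
\end{itemize}
Therefore $\|d_e\|\lesssim\eps^4$ and $\|W'-W^1\|\lesssim\eps$. The changes to $U$ increase $N$ by at most $\tO(\eps^4)$. Using primes for the network $(W',U',a)$, we obtain
\begin{equation}\label{e:newnorm}
\sup_i\|W_i'\|\lesssim\eps^{-7},\qquad N'\le N-\int_B\omega^2\,d\mu+\tO(\eps).
\end{equation}

\smallskip\noindent\textbf{Step 4: comparison.}
We show by induction on the length that $\|h'(w)-H_{y(w)}\|\le2\eta$ for $w\in S$. First, $h'(\varnothing)=h(\varnothing)$. Let $w=ux\in S$ have transition $e$, and assume the claim for $u$. By \eqref{e:exact}, $\|g'(w)-\hat g_e\|\le2\eta\|W'\|\lesssim\eps^8$. By \eqref{e:newnorm}, the preactivation of $h'(w)$ is then within $\tO(\eps)$ of $Z_e$, uniformly on $\Omega$. So \eqref{e:tanh} gives
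\begin{equation}\label{e:close}
|h'(w)-h(w_e)|\lesssim\eps\,|h(w_e)-H_{\delta(e)}|+\zeta^2 ,
\end{equation}
which completes the induction.

By \eqref{e:close}, \eqref{e:eta} and Lemma~\ref{l:excess}a),
\[
|F'(w)-F(w_e)|\le\|h'(w)-h(w_e)\|_1+\|a-\bar a\|\,\|h'(w)-h(w_e)\|\lesssim\eps\zeta .
\]
Both outputs lie within $1/\gamma$ of $f_{y(w)}$, where $\nabla\Lambda_{y(w)}$ is bounded by \eqref{e:loss}. The choice of $w_e$ now gives $\Lambda_{y(w)}(F'(w))\le\Lambda_{y(w)}(F(w))+\tO(\eps\zeta)$. Together with \eqref{e:newnorm}, this yields
\[
-\zeta^2\le J'-J\le\tO(\eps\zeta)-\frac\zeta2\int_B\omega^2\,d\mu ,
\]
which proves the lemma.
\end{proof}

\section{Proof of forgetting}\label{s:C}

\subsection{A lookup network}

Let $\mathcal N$ be the tree of nonempty token strings that arise when the words of $S$ are presented as in \eqref{e:rnn}. It has $2|S|-1$ nodes, one for each state $h(w)$ or $g(w)$. We identify $w$ with the node of $h(w)$. A node $\beta$ has a last token $x_\beta$, a hidden state $X_\beta$ and, unless it is the root, a parent $\beta^-$.

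Let $A\subset\Omega$ have mass $m$ and be divided into cells $A_\beta$, $\beta\in\mathcal N$, of equal mass. On the root cell use zero rows, $U_\$=K$, and $U_x=-K$ for the other tokens. On any other cell $A_\beta$ use the rows $K1_{A_{\beta^-}}/\mu(A_{\beta^-})$ and $U_x=-2K1_{x\ne x_\beta}$. These neurons receive no input from outside $A$.

By induction along the tree, $X_\beta\to2\cdot1_{A_\beta}-1$ on $A$ as $K\to\infty$, uniformly in $m$. The limits are linearly independent because $|\mathcal N|\ne2$. We fix a large constant $K$. This \emph{lookup network} contributes at most $C$ to $N$, and there are functions $\chi_\beta$ supported on $A$ with
\begin{equation}\label{e:chi}
\langle\chi_\beta,X_{\beta'}\rangle=1_{\beta=\beta'},\qquad\|\chi_\beta\|\le Cm^{-1/2}.
\end{equation}

\begin{lemma}\label{l:upper2}
Under Assumption~\ref{a:1}, $\inf J-J_*\lesssim\zeta^{2/3}$.
\end{lemma}

\begin{proof}
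Place a lookup network on a set $A$ of mass $m\asymp\zeta^{2/3}$. On the complement, define $\Omega_v$, $a$ and $V_q$ as in the proof of Lemma~\ref{l:upper}. On $A$ set $a=0$ and $V_q=0$. Inside one cell $\Omega_v$, place disjoint gates $\Gamma^w$, $w\in S\setminus\{\varnothing\}$, of mass $\asymp1$ and amplitude $t=\zeta^{1/6}$.

For $w=ux$, give the neurons of $\Gamma^w_{jk}$ the row $jt\chi_u$ and the input weights $U_{x'}=k1_{x'=x}$, $x'\in\Sigma$. Add $\ell\sum_wV_{y(w)}\otimes\psi_w$ to $W$, and set $U_\$=\ell V_{y(\varnothing)}$ outside $A$. All remaining weights are zero.

By \eqref{e:gate}, \eqref{e:chi} and induction, $h(w)=\sigma(\ell)V_{y(w)}$ outside $A$ for all $w\in S$. Thus $F(w)=f_{y(w)}+O(m)$, and \eqref{e:excess} gives
\[
J-J_*\le C\Big(\gamma m^2+m+\zeta\Big(\frac{t^2}m+\frac{\ell^2}{t^2}\Big)\Big)\lesssim\zeta^{2/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:neg}}

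Fix a near-minimizer. Lemma~\ref{l:excess} applies with $\Delta=\tO(\zeta^{2/3})$. Part c) gives the first assertion of the theorem, and part a) gives $\|W\|^2\lesssim\zeta^{-1/3}$.

Let $w\ne w'$ be leaves with the same label $q$. Both are nonempty, since $|S|\ge2$. Put $d=|h(w)-h(w')|$. We will prove that
\begin{equation}\label{e:goal}
\|d\|^2\lesssim\zeta^{17/24}.
\end{equation}
It follows that $|F(wx)-F(w'x)|\le\|a\|\|W\|^2\|d\|\lesssim\zeta^{1/48}=r^{-1/24}$. After multiplication by $r$, this is the second assertion.

Let $B=\{d>\zeta^{1/24}\}$. Since $\|d\|_1\lesssim\zeta^{2/3}$, we have $\mu(B)\lesssim\zeta^{5/8}$ and $\int_{\Omega\setminus B}d^2d\mu\lesssim\zeta^{17/24}$. To bound $\int_Bd^2d\mu$ we construct a competitor. By Markov's inequality, we can choose a set $A$ disjoint from $B$, of mass $m\asymp\zeta^{3/4}$, on which $\omega^*\le2\|W\|$. The competitor has a lookup network on $A$.

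\smallskip\noindent\textbf{Step 1: the new states.}
Write $T_\beta=WX_\beta$, so that $X_\beta=\sigma(T_{\beta^-}+U_{x_\beta})$, where $T_{\beta^-}=0$ for the root. Outside $A\cup B$ we keep $T'_\beta=T_\beta$ and $U'=U$.

For $i\in B$, consider the finite set of reals consisting of $0$, all $T_\beta(i)$ and all $-U_x(i)$. Keeping $0$ fixed, shorten to length $\ell$ every gap between consecutive points that is longer than $\ell$. Call the resulting points $T'_\beta(i)$ and $-U'_x(i)$. They are bounded by $C\ell$. Each preactivation is a difference of two points of the set. It is therefore either unchanged, or it keeps its sign and has modulus at least $\ell$ both before and after. So each state changes by at most $2\zeta^2$.

Next, on $B$ let $\varsigma=\sign(\Pi\bar h)_q$, and redefine $T'$ at the parents of the nodes $w$ and $w'$ so that $T'+U'_\#=\varsigma\ell$. This affects only the states at $w$ and $w'$, because these nodes have no children and no siblings. Define $X'_\beta=\sigma(T'_{\beta^-}+U'_{x_\beta})$ outside $A$, and let $X'_\beta$ be the lookup state on $A$.

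\smallskip\noindent\textbf{Step 2: the new weights.}
Let $W^0$ be $W$ with the rows in $A\cup B$ and the columns in $A$ set to zero. Outside $A$, the competitor has the input weights $U'$ and the rows of
\[
W^0+\sum_\beta(T'_\beta-W^0X'_\beta)\otimes\chi_\beta ,
\]
where the sum runs over nodes that have a child. By \eqref{e:chi} and induction, its states are exactly the $X'_\beta$.

For these nodes, $T'_\beta-W^0X'_\beta$ is bounded by $C\ell$ on $B$. Outside $A\cup B$ it equals $W(1_AX_\beta)+W(1_B(X_\beta-X'_\beta))$, which has norm at most $2(m+\zeta^2)\|W\|$. The new entries lie in the columns in $A$, where $W^0$ vanishes. Hence
\begin{equation}\label{e:cost}
N'-N\le C\big(1+m\|W\|^2+\ell^2\mu(B)/m\big)\lesssim\zeta^{-1/8}.
\end{equation}
As output weights we take $a'=\bar a'$ on $A\cup B$, and $a'=a$ elsewhere.

\smallskip\noindent\textbf{Step 3: comparison.}
We compare the terms of \eqref{e:excess}. For $u\in S$, the integrands of $F(u)$ and $F'(u)$ agree outside $A\cup B$. Thus
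\[
|F'(u)-F(u)|\le2\mu(A\cup B)+\|a-\bar a\|\,\mu(A\cup B)^{1/2}\lesssim\zeta^{5/8}.
\]
This is $o(1/\gamma)$. By Lemma~\ref{l:excess}c) and \eqref{e:loss}, the first term of \eqref{e:excess} increases by at most
\[
\tO\big(\sqrt{\gamma\Delta}\,\zeta^{5/8}+\gamma\zeta^{5/4}\big)=\tO(\zeta^{17/24}).
\]

The integrand of the second term is unchanged outside $A\cup B$, and it is at most $1$ on $A$. On $B$ we have $\bar h'=\bar h+z\ee_q+O(\zeta^2)$, where
\[
z=Q\big(\nu_w(\varsigma-h(w))+\nu_{w'}(\varsigma-h(w'))\big),\qquad\varsigma z\ge cd .
\]
By the choice of $\varsigma$,
\[
|\Pi(\bar h+z\ee_q)|^2=|\Pi\bar h|^2+2z(\Pi\bar h)_q+(1-1/Q)z^2\ge|\Pi\bar h|^2+cd^2 .
\]
So the integrand decreases on $B$ by at least $cd^2-C\zeta^2$. Adding \eqref{e:cost}, we find
\[
-\zeta^2\le J'-J\le\tO\big(\zeta^{17/24}+\zeta^{3/4}+\zeta^{7/8}\big)-c\int_Bd^2\,d\mu .
\]
This proves \eqref{e:goal}.\qed

\section{Proof of generalization without separators}\label{s:D}

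In this appendix we put $\zeta=s^{-2}$ and $\ell=\log(1/\zeta)$. We divide $a$ and $F$ by $s$, and $\mathcal L$ by $\lambda s^2$. The objective becomes
\[
J=\frac1{2\lambda}\sum_w\nu_w|F(w)-\Pi\ee_{y(w)}|^2+\frac12\|a\|^2+\frac\zeta2N .
\]
Since $r\asymp s$, we have $1/n\le C\zeta$, and near-minimizers satisfy $J\le\inf J+C\zeta^2$. Constants now depend only on $G$ and $\lambda$, unless they carry a subscript $L$. The notation $o(1)$ refers to $s\to\infty$ with $L$ fixed, uniformly over widths and near-minimizers.

For $1\le|u|<L$ write $\nu_{ux}=\pi_u/Q$. The product of a uniform nonempty word is uniform on $G$, so $\sum_{y(u)=q}\pi_u=1/Q$ for every $q$.

\subsection{A convex relaxation}

We use an atomic norm as in \cite{Bach}, and we exploit duality and symmetry in the spirit of \cite{Mor}. Let $\mathcal T$ be the set of arrays $T(q,x)=\sign(t_q+t'_x)$ on $G\times G$, where $t,t'\in\mathbb R^G$ and no sum $t_q+t'_x$ is zero. This set spans all real arrays, since it contains the constant $-1$ and every array with a single entry $+1$.

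Equip the arrays $G\times G\to\one^\perp$ with the inner product averaged over $(q,x)$. Let $\|\cdot\|_{\rm at}$ be the norm whose unit ball is the convex hull of $\{\xi T:\xi\in\one^\perp,\ |\xi|=1,\ T\in\mathcal T\}$. Put $Y(q,x)=\Pi\ee_{qx}$, and let $Z$ be the unique minimizer of $\frac1{2\lambda}\|Z-Y\|^2+\frac12\|Z\|_{\rm at}^2$. For real arrays $T$, define
\[
\alpha=\frac{Y-Z}\lambda,\qquad\alpha[T]=\frac1{Q^2}\sum_{q,x}\alpha(q,x)T(q,x),\qquad M=\max_{T\in\mathcal T}|\alpha[T]| .
\]
Thus $M$ is the dual norm of $\alpha$. The optimality conditions are $\|Z\|_{\rm at}=M$ and $\langle\alpha,Z\rangle=M^2$. Moreover, $\|Z-Y\|^2\le\lambda\|Y\|_{\rm at}^2$, so $M>0$ for small $\lambda$. Write $Z/M$ as a finite convex combination of atoms $\xi_jT_j$ with weights $m_j>0$. Then $\langle\alpha,Z\rangle=M^2$ forces $\alpha[T_j]=M\xi_j$, that is,
\begin{equation}\label{e:atoms}
Z=\sum_jm_j\,\alpha[T_j]\,T_j,\qquad|\alpha[T_j]|=M .
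\end{equation}

The problem is invariant under $(q,x)\mapsto(qb,b^{-1}x)$ for each $b\in G$. By uniqueness, we can write $Z(q,x)=Z_{qx}$ and $\alpha(q,x)=\alpha_{qx}$. The problem is also invariant under simultaneous left multiplication of $q$ and of the output coordinates. Hence $\sum_pZ_p$ is a multiple of $\one$, and so $\sum_pZ_p=\sum_p\alpha_p=0$.

We fix $\lambda$ so small that $|Z_p-\Pi\ee_p|\le1/8$ for all $p$ and the $Z_p$ span $\one^\perp$. By \eqref{e:atoms}, the $\alpha_p$ span $\one^\perp$ as well. Their only linear relation is therefore $\sum_p\alpha_p=0$, and
\begin{equation}\label{e:inj}
\Big|\sum_x\xi_x\alpha_{qx}\Big|\ge c\max_{x,x'}|\xi_x-\xi_{x'}|\qquad\text{for all }\xi\in\mathbb R^G,\ q\in G .
\end{equation}

For a network, put $\bar h(q,x)=Q\sum_{y(u)=q}\pi_uh(ux)$. Let $J_*=\frac\lambda2\|\alpha\|^2+\frac12M^2$. Expanding the loss around $Z$ gives
\begin{equation}\label{e:excess2}
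J-J_*=\frac1{2\lambda}\sum_w\nu_w|F(w)-Z_{y(w)}|^2+\frac12\int\big(|a-\alpha[\bar h]|^2+k\big)\,d\mu+\frac\zeta2N,\qquad k=M^2-|\alpha[\bar h]|^2.
\end{equation}

\begin{lemma}\label{l:sat}
At every neuron $k\ge0$, and $1-|h(w)|\le C_Lk$ for all words with $2\le|w|\le L$.
\end{lemma}

\begin{lemma}\label{l:upper3}
We have $\inf J\le J_*+C\zeta\ell^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:sat}]
Fix a neuron. For $1\le|u|<L$, let the $\xi_u$ be independent and uniform in $(-1,1)$, and put $T_u(x)=\sign(h(ux)-\xi_u)$. Then $\mathbb ET_u(x)=h(ux)$, and $T_u(x)=\sign(t_u+U_x)$ for some real $t_u$. Choosing one word $u$ for each label gives, almost surely, an element of $\mathcal T$. So the array $\bar T(q,x)=Q\sum_{y(u)=q}\pi_uT_u(x)$ lies in the convex hull of $\mathcal T$, and $|\alpha[\bar T]|\le M$.

Let $d=|h(ux)-h(ux')|$ for any $u,x,x'$. By independence and \eqref{e:inj},
\[
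k\ge\mathbb E|\alpha[\bar T-\bar h]|^2\ge c_L\operatorname{Var}\big(T_u(x)-T_u(x')\big)=c_L\,d(2-d).
\]
Hence $k\ge0$, and each such difference $d$ is either at most $C_Lk$ or at least $2-C_Lk$.

We may assume that $k$ is smaller than a constant depending on $L$. If all the differences were at most $C_Lk$, then $\sum_x\alpha_{qx}=0$ would give $|\alpha[\bar h]|\le C_Lk$. This contradicts $|\alpha[\bar h]|^2=M^2-k$. So some difference exceeds $2\sigma(1)$, which forces $\max_{x\in G}U_x-\min_{x\in G}U_x\ge2$.

Now fix $u$, and consider the range of the values $h(ux)$, $x\in G$. If the range is at least $2-C_Lk$, then the largest value is at least $1-C_Lk$. Every other value is within $C_Lk$ of the largest or at least $2-C_Lk$ below it, which gives the claim. Otherwise the range is at most $C_Lk$. Then $\sigma'$ has integral at most $C_Lk$ over an interval of length at least $2$ that contains all the preactivations. Since $|(\log\sigma')'|\le2$, we get $1-|\sigma|\le\sigma'\le C_Lk$ at each of them.
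\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:upper3}]
Every function on $G$ has the form $q\mapsto b\cdot Z_q+\text{const}$. So there are $b_j\in\one^\perp$ and $t^j\in\mathbb R^G$ with $T_j(q,x)(b_j\cdot Z_q+t^j_x)\ge2$ for all $q,x$. Take disjoint cells $\Omega_j$ of mass $m_j-O(\zeta)$, and give the remaining neurons zero weights. For $i\in\Omega_j$ set
\[
a(i)=\alpha[T_j],\qquad W(i,i')=\ell\,b_j\cdot a(i'),\qquad U_x(i)=\ell\,t^j_x,\qquad U_\$(i)=\ell\,T_j(1_G,1_G).
\]
By \eqref{e:atoms}, $F(\varnothing)=Z_{1_G}+O(\zeta)$. Suppose that $F(u)$ is within a small constant of $Z_q$. Then on $\Omega_j$ the preactivation $\ell(b_j\cdot F(u)+t_x^j)$ of $h(ux)$ has sign $T_j(q,x)$ and modulus at least $\ell$. Hence $h(ux)=T_j(q,x)+O(\zeta^2)$ on $\Omega_j$, and $F(ux)=Z_{qx}+O(\zeta)$. By induction these estimates hold for all words, with uniform constants. Since $N\le C\ell^2$, the claim follows from \eqref{e:excess2}.
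\end{proof}

\subsection{Proof of Theorem~\ref{t:group}}

Fix a near-minimizer. By \eqref{e:excess2} and the two lemmas, there is a constant $K\ge1$, \emph{independent of $L$}, such that $\|W\|\le K\ell$ and $\|a\|\le K$. Moreover, for $2\le|w|\le L$,
\[
F(w)=Z_{y(w)}+o(1),\qquad\big\|1-|h(w)|\big\|_1\le C_L\zeta\ell^2 .
\]
As $1-\sigma(\ell/4)\ge\zeta^{1/2}$, the preactivation of $h(w)$ has modulus at least $\ell/4$ outside a set of mass $o(1)$. It follows that, for $1\le|u|<L$ and uniformly in $h\in L^2(\mu)$,
\begin{equation}\label{e:flip}
\|\Phi_x(h)-h(ux)\|\le2\,\mu\big(|W(h-h(u))|>\ell/8\big)^{1/2}+o(1).
\end{equation}

\smallskip\noindent\textbf{Step 1: a radius at which errors contract.}
For $j\ge0$ let $\rho_j=2^{-j}/(8K)$ and $t_j=\ell/(8\rho_j)$. Summing a geometric series gives
\[
\sum_jt_j^2\,\mu(\omega>t_j)\le\tfrac43\|\omega\|^2\le\tfrac43K^2\ell^2 .
\]
Each $j$ with $\mu(\omega>t_j)>\rho_j^2/25$ contributes at least $\ell^2/1600$ to this sum. So some $j\le2200K^2$ satisfies $\mu(\omega>t_j)\le\rho_j^2/25$. Put $\rho=\rho_j$, which is bounded below in terms of $K$. Since $|W(h-h(u))|\le\omega\|h-h(u)\|$, inequality \eqref{e:flip} gives
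\begin{equation}\label{e:contract}
\|h-h(u)\|\le\rho\quad\Longrightarrow\quad\|\Phi_x(h)-h(ux)\|\le\rho/2\qquad(1\le|u|<L).
\end{equation}

\smallskip\noindent\textbf{Step 2: a bounded number of clusters.}
The $j$-th singular value of $W/\ell$ is at most $K/\sqrt j$. The image of the unit ball under $W/\ell$ can therefore be partitioned into at most $P$ sets of diameter at most $\rho/40$, where $P$ depends only on $K$.

Classify the words $ux$ with $2\le|ux|\le L$ by their last letter $x$ and by the set that contains $Wh(u)/\ell$. There are at most $PQ$ classes. By \eqref{e:flip} and Markov's inequality, two words in the same class have states at distance at most $2\rho/5+o(1)\le\rho/2$. Their outputs then differ by at most $1/16$, so they have the same label.

\smallskip\noindent\textbf{Step 3: closure.}
Let $L\ge L_0:=PQ+2$. By the pigeonhole principle there is $l\in[2,L-1]$ such that every word of length $l+1$ shares its class with a word whose length lies in $[2,l]$.

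We claim that for every $w$ with $|w|\ge2$ there is a word $u$ with
\[
2\le|u|\le l,\qquad y(u)=y(w),\qquad\|h(w)-h(u)\|\le\rho .
\]
For $|w|=2$ take $u=w$. Suppose that $u$ works for $w$, and let $x\in G$. Then $y(wx)=y(ux)$, and $\|h(wx)-h(ux)\|\le\rho/2$ by \eqref{e:contract}. The class of $ux$ contains a word $u'$ with $2\le|u'|\le l$, and by Step 2 this word works for $wx$. This proves the claim.

Finally, $|F(w)-\Pi\ee_{y(w)}|\le K\rho+\frac18+o(1)\le\frac13$. Undoing the rescaling proves the theorem.\qed

\end{document}
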